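# ASYMPTOTIC MINIMAXITY IN THE QUANTUM CHANGE-POINT PROBLEM WITH MIXED STATES

Claude

*Autonomous unpublished manuscript*

A change-point is to be identified exactly in a sequence of independent quantum systems. The limiting minimax probability of a correct decision has been known for commuting states and for pure states. For any two distinct known states in finite dimension, we give a formula involving only one system which determines both this probability and the limiting minimax risk up to absolute constant factors. The formula is exact for pure states. We also find, up to absolute constants, the best probability attainable by adaptive local measurements. Whenever the advantage of joint over local measurement grows without bound, the ratio of the minimax probability to the formula tends to one, uniformly in the dimension.

**1. Introduction and Summary.** This paper concerns change-point estimation under the zero-one loss. For two known distributions $P$ and $Q$ whose likelihood ratios have no ties, Rukhin (1994), building on Hinkley (1970), showed that the minimax probability of a correct decision tends to

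$$\exp\Big\{-\sum_{k\ge1}k^{-1}\int\min(dP^k,dQ^k)\Big\}.\tag{1.1}$$

The same number governs sequential testing (Lorden, 1977). Rukhin treated the series as a divergence and bounded it by information-type characteristics of a single observation.

When the observations are quantum systems, the statistician also chooses the measurement, and may measure all the systems jointly. For two pure states with overlap $c$, Sentís et al. (2016) found the limit of the Bayes probability under the uniform prior to be

$$\frac4{\pi^2}(1-c^2)K(c)^2,\qquad K(c)=\int_0^{\pi/2}(1-c^2\sin^2\theta)^{-1/2}d\theta .\tag{1.2}$$

Formula (1.1) comes from random walks and (1.2) from a Gram matrix. Neither tool applies to noncommuting mixed states, which arise as soon as there is noise. Sentís et al. list this case among those they do not treat, and they compare joint measurement with arbitrary local procedures only numerically, for at most seven systems. Later work covers unambiguous identification (Sentís et al., 2017) and changed intervals (Chen and Ma, 2026) for pure states, and the different criterion of detection delay for mixed states (Fanizza et al., 2023). To our knowledge, even the order of the limit has not been determined for general states.

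In Section 2 the limit $L$ is shown to exist, and two explicit characteristics $\delta\le\Lambda$ of one system are introduced. For pure states $\Lambda$ equals (1.2). For commuting states we prove the sharp inequalities $\Lambda\le L\le2\Lambda$, which determine Rukhin's series to within $\log 2$.

Sections 3 and 4 contain the main result. For all distinct states in any finite dimension,

$$L\asymp\Lambda,\qquad 1-L\asymp1-\Lambda,\qquad L/\Lambda=1+O\big((\delta/\Lambda)^{1/4}\big),$$

with absolute constants. In Section 5 it is shown that the best local procedures attain the order $\delta$ and no more. Thus $\Lambda/\delta$ measures the value of joint measurement, and $\Lambda$ is asymptotically exact when this value is large. When $\Lambda/\delta$ stays bounded, $L$ is determined only up to a constant factor.

**2. The Minimax Probability and Information-Type Bounds.** Let $\rho\ne\sigma$ be density matrices on a finite-dimensional space. The data are $n$ systems in the state

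$$\rho_\nu=\rho^{\otimes\nu}\otimes\sigma^{\otimes(n-\nu)},\qquad 0\le\nu<n .$$

An estimator $\hat\nu$ is given by matrices $E_k\ge0$ with $\sum E_k\le I$, and $\Pr_\nu(\hat\nu=k)=\operatorname{tr}\rho_\nu E_k$. The remaining outcome, no answer, counts as an error. Diagonal $\rho$ and $\sigma$ give the classical problem.

Let $W_n$ be the maximum of $\sum_\nu\Pr_\nu(\hat\nu=\nu)$. When $\nu$ is confined to a block of positions, the systems outside the block are in a known state. Hence $W_{n+n'}\le W_n+W_{n'}$, and we can define

$$L=\lim_n W_n/n=\inf_n W_n/n .\tag{2.1}$$

If $Y\ge\rho_\nu$ for all $\nu$, then $W_n\le\operatorname{tr}Y$ (cf. Yuen et al., 1975).

We write $\langle x,y\rangle=\operatorname{tr}x^*y$, with norm $\|\cdot\|$, and $\|\cdot\|_\infty$ for the operator norm. The letter $C$ and the symbol $O$ refer to absolute constants, which may change from line to line.

Put $\tau=(\rho+\sigma)/2$ and $D=(\rho-\sigma)/2$. Restricting the space, assume $\tau>0$, and put $\zeta=\tau^{1/2}$. Matrix entries refer to an eigenbasis of $\tau$, with eigenvalues $\lambda_a$. Define

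$$J(x)=\sum_{a,b}\frac{|D_{ab}|^2}{(1-x)\lambda_a+x\lambda_b},\qquad \delta=J(\tfrac12),\qquad \Lambda=\Big(\frac2\pi\int_0^{\pi/2}\sqrt{J(\sin^2\theta)}\,d\theta\Big)^2 .\tag{2.2}$$

The forms $J(x)$ are known from the theory of monotone metrics (Lesniewski and Ruskai, 1999). In the classical case $J$ is constant, and $\Lambda=\delta=\frac12\sum(p-q)^2/(p+q)$ is Le Cam's divergence.

Since $-\tau\le D\le\tau$, one has $D=\zeta H\zeta$ with $\|H\|_\infty\le1$, so that $J(0)=\operatorname{tr}\tau H^2\le1$. The function $J$ is convex and symmetric about $1/2$. Therefore $\delta\le J(x)\le\delta+|2x-1|(1-\delta)$, and

$$\delta\le\Lambda\le\delta+\tfrac2\pi(1-\delta).\tag{2.3}$$

It is convenient to use also

$$G(t)=\sum_{a,b}\frac{t|D_{ab}|^2}{\lambda_a+t\lambda_b}\quad(0<t\le1),\qquad g(s)=\sqrt{G(e^{-s})}.$$

Here $G(t)=xJ(x)$ with $x=t/(1+t)$. This substitution gives $\sqrt\Lambda=\frac2\pi\int_0^\infty g(s)(1+e^{-s})^{-1/2}ds$. The function $g$ is decreasing, and

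$$g(s)\le\min(\sqrt\delta,e^{-s/2}),\qquad \sqrt\Lambda\le\frac2\pi\int_0^\infty g\le\sqrt\Lambda+\sqrt\delta .\tag{2.4}$$

For a measurement $\{E_x\}$ of one system put $a(x)=\operatorname{tr}DE_x/\operatorname{tr}\tau E_x$. In the state $\tau$,

$$|a|\le1,\qquad \mathbb Ea=0,\qquad \mathbb Ea^2\le\delta .\tag{2.5}$$

The last inequality is that of Braunstein and Caves (1994). It becomes an equality when one measures the observable $B_{ab}=2D_{ab}/(\lambda_a+\lambda_b)$. Under $\rho$ and $\sigma$ this observable has mean $\pm\delta$ and second moment at most $2\delta$. By Chebyshev's inequality, $w$ systems therefore give a test of $\rho$ against $\sigma$ with error probabilities at most $2/(w\delta)$.

LEMMA 1. *Suppose that an estimator for $h$ systems is correct with probabilities $p_0,\dots,p_{h-1}$, and that a test of $\rho^{\otimes w}$ against $\sigma^{\otimes w}$ has error probabilities at most $\varepsilon\le1/2$. Then for every $n$ some estimator satisfies*

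$$\min_\nu\Pr{}_\nu(\hat\nu=\nu)\ge(1-2\varepsilon)^2\,\frac{p_0+\dots+p_{h-1}}{h+w}.\tag{2.6}$$

*Consequently the minimax probability of a correct decision tends to $L$, the right side of (2.6) is at most $L$, and $L$ is continuous on pairs $\rho\neq\sigma$.*

PROOF. Pad the sample with copies of $\rho$ on the left and of $\sigma$ on the right. Cut it into alternating cells of length $h$ and gaps of length $w$, with a uniformly random offset. Test every gap, scoring $+1$ for $\rho$ and $-1$ for $\sigma$. Apply the given estimator to the cell with the largest total score on its left.

For each $k<h$, the change occupies position $k$ of a cell with probability $1/(h+w)$. That cell is selected if two independent $\pm1$ random walks, each stepping up with probability at least $1-\varepsilon$, stay positive. This has probability at least $(1-2\varepsilon)^2$, which proves (2.6).

Letting $h\to\infty$ and then $w\to\infty$ shows that the minimax probability lies between $L$ and $W_n/n$. Finally, (2.1) makes $L$ upper semicontinuous and (2.6) makes it lower semicontinuous. ∎

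LEMMA 2. *One has $\delta\le L\le\sqrt\delta$, and the lower bound is achieved by measuring $B$ on each system separately. For commuting states $\delta\le L\le2\delta$, and both constants are best possible.*

PROOF. Consider first distributions $P\neq Q$ on a finite set. By continuity we may take all $p,q$ positive. Let $S_k$ be the random walk with steps $\log(p/q)$, and let $T_+$ and $T_-$ be the first times $k\ge1$ at which $S_k>0$ and $S_k\le0$, respectively. The smallest maximizer of the likelihood is a Bayes estimator, so that, as in Rukhin (1994),

$$L=P(T_-=\infty)\,Q(T_+=\infty).$$

Let $U$ and $V$ be independent, distributed as $\exp(-S_{T_+})$ under $P$ and $\exp(S_{T_-})$ under $Q$. A change of measure gives $L=\mathbb E(1-U)(1-V)$. It also puts the Wiener–Hopf factorization (Feller, 1971, XVIII.3) in the form

$$1-\sum p^zq^{1-z}=\mathbb E(1-U^{1-z})(1-V^z).$$

Set $z=\frac12+\mathrm it$ and integrate against $dt/\cosh\pi t$. This turns $x^{1-z}y^z$ into $2xy/(x+y)$, whence

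$$\delta=\mathbb E\Big[1-\frac{2U}{1+U}-\frac{2V}{1+V}+\frac{2UV}{U+V}\Big]=\mathbb E\Big[(1-U)(1-V)\,\frac{1+2UV/(U+V)}{(1+U)(1+V)}\Big].$$

For $U,V\in(0,1]$ the last fraction lies in $[\frac12,1]$, so $\delta\le L\le2\delta$.

For general states, measuring $B$ produces two distributions with the same $\delta$, and hence $L\ge\delta$. The choice $Y=\rho_0+\sum_k(\rho_k-\rho_{k-1})_+$ gives $L\le\operatorname{tr}|D|$. By (2.5) for the eigenbasis of $D$, one has $\operatorname{tr}|D|=\mathbb E|a|\le\sqrt\delta$.

For $P=(1-\epsilon,\epsilon,0)$ and $Q=(1-\epsilon,0,\epsilon)$ these bounds give $L=\delta=\epsilon$. For $P=(p,1-p)$ and $Q=(1-p,p)$ with $p>\frac12$ one has $L=\delta/p$, and $p$ may approach $\frac12$. ∎

**3. A Lower Bound on the Minimax Risk.** In this section we prove that

$$\sqrt L\le\sqrt\Lambda+C(\delta\Lambda)^{1/4}.\tag{3.1}$$

The idea is that an entry $D_{ab}$ behaves like a change between pure states over about $\log_2(\lambda_b/\lambda_a)$ dyadic scales of time, and like a classical change on all finer scales.

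For a finite family of matrices $f=(f_k)$ put

$$N(f)=\inf\{(\operatorname{tr}Y)^{1/2}: f_kf_k^*\le Y\text{ for all }k\}.$$

This is a noncommutative maximal norm of the kind used by Junge (2002). The triangle inequality follows from $(x+y)(x+y)^*\le(1+\epsilon)xx^*+(1+\epsilon^{-1})yy^*$.

Let $u_{ab}=D_{ab}\sqrt{\lambda_b}/(\lambda_a+\lambda_b)$. Then $u\zeta+\zeta u^*=D$ and $\|u\|^2=\delta/4$, and

$$(\zeta+u)(\zeta+u)^*=\rho+uu^*,\qquad(\zeta-u)(\zeta-u)^*=\sigma+uu^*.\tag{3.2}$$

Write $u=\sum_{j\ge0}u_j$, where $u_0$ retains the entries with $\lambda_b/\lambda_a<2$, and $u_j$ for $j\ge1$ retains those with $2^j\le\lambda_b/\lambda_a<2^{j+1}$. The $u_j$ are orthogonal to each other and to $\zeta$. Put $\mu_j=\|u_j\|^2$ and $\gamma_j=(\sum_{l\ge j}\mu_l)^{1/2}$. Since $|u_{ab}|^2\le|D_{ab}|^2/\lambda_b$,

$$\sum_{j\ge1}\mu_j\frac{t2^j}{1+t2^j}\le G(t).\tag{3.3}$$

In particular $\gamma_j^2\le2G(2^{-j})$ for $j\geq1$, so that $\Gamma=\sum_j\gamma_j\le C\sqrt\Lambda$ by (2.4). The Cauchy–Schwarz inequality on groups of $h$ consecutive indices gives $\sum\sqrt{\mu_j}\le\sqrt h\,(\gamma_0+\Gamma/h)$. Taking $h=\lceil\Gamma/\gamma_0\rceil$ we obtain

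$$\sum_j\sqrt{\mu_j}\le C(\delta\Lambda)^{1/4}.\tag{3.4}$$

Let $E$ be a finite set of positions and $\omega=\tau^{\otimes E}$. Denote by $v^{[i]}$ the tensor product over $E$ with $v$ in position $i$ and $\zeta$ elsewhere, and put

$$T_{p,k}(v)=\sum_{i\in E,\ p<i\le k}v^{[i]}.$$

The summands are orthogonal if $\langle\zeta,v\rangle=0$.

LEMMA 3. *For any $j$, $p$ and $\ell$ there is $Z\ge0$ with $\operatorname{tr}Z\le5\ell\mu_j$ such that*

$$T_{p,k}(u_j)\,T_{p,k}(u_j)^*\le2^j\ell\mu_j\,\omega+Z,\qquad p\le k\le p+\ell .$$

PROOF. Assume $\mu_j>0$ and expand the product. The terms with equal indices are positive semidefinite. They are therefore dominated by their sum at $k=p+\ell$, whose trace is at most $\ell\mu_j$.

Write the sum of the other terms as $\omega^{1/4}o_k\omega^{1/4}$, and let $o=o_{p+\ell}$. Each term of $o_k$ has $v=\tau^{-1/4}u_j\tau^{1/4}$ in one position, $v^*$ in another, and $\zeta$ elsewhere. One has $\langle\zeta,v\rangle=0$ and $\|v\|^4\le2^{j+1}\mu_j^2$. Different unordered pairs of positions give orthogonal terms, so

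$$\|o\|^2\le2\ell^2\|v\|^4\le2^{j+2}\ell^2\mu_j^2 .$$

The next step is the $L_2$ case of Junge's (2002) Doob inequality, whose short proof we include. Let $\Pi_k$ be the orthogonal projection onto the matrices having the factor $\zeta$ in all positions beyond $k$. These projections increase with $k$ and preserve positivity, and $o_k=\Pi_ko$. For $b_k\ge0$ and $z=\sum\Pi_kb_k$,

$$\|z\|^2\le2\sum_{k\le k'}\langle\Pi_kb_k,b_{k'}\rangle\le2\Big\langle z,\sum b_k\Big\rangle .$$

Hence $\sum\langle o_k,b_k\rangle=\langle o,z\rangle\le2\|o\|\,\|\sum b_k\|$. Apply the minimax theorem to $\sum\langle o_k-y,b_k\rangle$, over Hermitian $y$ with $\|y\|\le2\|o\|$ and over $b_k\geq0$ with $\sum\operatorname{tr}b_k=1$. It yields such a $y$ with $y\ge o_k$ for all $k$.

Let $\theta=2^j\ell\mu_j$, and let $\Pi$ be the positive spectral projection of $\omega^{1/4}y\omega^{1/4}-\theta\omega$. Since $\|\omega^{1/4}\Pi\omega^{1/4}\|^2\le\operatorname{tr}\Pi\omega$,

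$$\operatorname{tr}(\omega^{1/4}y\omega^{1/4}-\theta\omega)_+\le\|y\|\sqrt{\operatorname{tr}\Pi\omega}-\theta\operatorname{tr}\Pi\omega\le\frac{\|y\|^2}{4\theta}\le4\ell\mu_j .$$

Adding this positive part to the sum of the terms with equal indices gives $Z$. ∎

For even $m$ let $s$ be the function of period $2m$ which equals $1$ on $\{0,\dots,m-1\}$ and $-1$ on $\{-m,\dots,-1\}$. With $e(x)=\exp(\pi\mathrm ix/m)$,

$$s(k)=\sum_{r\text{ odd},\,|r|<m}c_re(rk),\qquad c_r=\frac2{m(1-e(-r))},\qquad \frac2{\pi|r|}\le|c_r|\le\min\Big(\frac1{|r|},\frac2{\pi|r|}+\frac1m\Big).\tag{3.5}$$

Now take $m=2^q\geq2$ and $\xi_k=\bigotimes_{i=1}^m(\zeta+s(k-i)u)$ for $0\le k<m$. By (3.2), $\xi_k\xi_k^*\ge\rho_k$. Writing $\xi^{(d)}$ for the part of degree $d$ in $u$, we get from (2.1)

$$\sqrt{mL}\le N(\xi)\le1+N(\xi^{(1)})+\sum_{d\ge2}N(\xi^{(d)}).\tag{3.6}$$

Put $\ell_j=\max(1,m2^{-j})$.

*The linear term.* Take $E=\{1,\dots,m\}$ and, for all integers $k$, let $F_k(v)=\sum_is(k-i)v^{[i]}$. We compare $\xi^{(1)}_k=F_k(u)$ with

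$$\bar F_k=\sum_j\ell_j^{-1}\sum_{h=0}^{\ell_j-1}F_{k+h}(u_j).$$

For $j\le q$ apply Lemma 3 to each of the $2^j$ dyadic intervals of length $\ell_j$. Let $Y_j$ be the sum of $m\mu_j\omega$ and all the resulting matrices $Z$, so that $\operatorname{tr}Y_j\le6m\mu_j$. One has $F_k-F_p=2T_{p,k}$ for $0\le p\le k\le m$, and $F_{k+m}=-F_k$. Thus, for $0\le h<\ell_j$, the difference $F_{k+h}(u_j)-F_k(u_j)$ is a signed sum of at most three matrices $2T$ with $TT^*\le Y_j$. It follows that

$$N(\xi^{(1)}-\bar F)\le C\sum_j\sqrt{m\mu_j}.$$

On the other hand, by (3.5),

$$\bar F_k=\sum_rc_re(rk)\sum_ie(-ri)\,v_r^{[i]},\qquad v_r=\sum_j\phi_{jr}u_j,$$

where $\phi_{jr}=\ell_j^{-1}\sum_{h<\ell_j}e(rh)$ satisfies $|\phi_{jr}|\le\min(1,2^j/|r|)$. The $r$th term depends on $k$ only through a phase. Hence $N(\bar F)\le\sqrt m\sum_r|c_r|\,\|v_r\|$.

For $x>0$ one has $\min(1,x)^2\le x/(1+x)+\min(x,1/x)$, and the first summand is not needed when $x\le1$. With $x=2^j/|r|$, inequality (3.3) therefore gives

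$$\|v_r\|\le g(\log|r|)+\sum_j\big(\mu_j\min(2^j/|r|,\,|r|/2^j)\big)^{1/2}.$$

By (3.5) and the monotonicity of $g$,

$$\sum_r|c_r|\,\|v_r\|\le\frac2\pi\int_0^\infty g+C\sqrt\delta+C\sum_j\sqrt{\mu_j}.$$

In view of (2.4) and (3.4) we conclude that

$$N(\xi^{(1)})\le\sqrt m\,\big(\sqrt\Lambda+C(\delta\Lambda)^{1/4}\big).\tag{3.7}$$

*The higher terms.* We use decoupling by a random partition (cf. de la Peña and Giné, 1999). For $E\subset\{1,\dots,m\}$ let $f^E_k=\sum_{i\in E}s(k-i)u^{[i]}$, a matrix acting on the systems in $E$. Assign the positions independently and uniformly to sets $E_1,\dots,E_d$. Any $d$ given positions fall into different sets with probability $d!/d^d$, so that

$$\xi_k^{(d)}=\frac{d^d}{d!}\,\mathbb E\,\big(f_k^{E_1}\otimes\dots\otimes f_k^{E_d}\big).\tag{3.8}$$

Let $k_l=\ell_l\lfloor k/\ell_l\rfloor$. For $l\le q$, let $N_l(f)$ be the largest value of $N$ on the $2^l$ subfamilies on which $k_l$ is constant. Then $N_l$ decreases with $l$. By adding or tensoring dominating matrices one obtains

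$$N(f)\le2^{l/2}N_l(f),\qquad N_l(f\otimes f')\le N_l(f)N_l(f').\tag{3.9}$$

We claim that for every $E$

$$f^E=\sum_{l=0}^qf^{E,l}\quad\text{with}\quad N_l(f^{E,l})\le\alpha_l=C\sqrt m\,2^{-l/2}\gamma_{\lceil l/2\rceil}.\tag{3.10}$$

Indeed, $f_k^E=2T_{0,k}(u)-T_{0,m}(u)$. The second term is constant, has norm at most $\sqrt m\gamma_0$, and is assigned to level $0$. Further,

$$T_{0,k}(u)=\sum_{l=1}^qT_{k_{l-1},k_l}\Big(\sum_{j\ge l/2}u_j\Big)+\sum_{j<q/2}T_{k_{2j},k}(u_j).$$

The $l$th term of the first sum depends only on $k_l$ and has norm at most $\sqrt{\ell_l}\,\gamma_{\lceil l/2\rceil}$. It is assigned to level $l$.

To the $j$th term of the second sum apply Lemma 3 with $\ell=\ell_{2j}$. Whenever $TT^*\le Y_1+Y_2$ with $Y_1,Y_2\geq0$, the matrices $T_a=Y_a(Y_1+Y_2)^{-1}T$ satisfy $T=T_1+T_2$ and $T_aT_a^*\le Y_a$, the inverse being taken on the support. So the term splits into a part with $N\le(m2^{-j}\mu_j)^{1/2}$, assigned to level $0$, and a part with $N_{2j}\le(5\ell_{2j}\mu_j)^{1/2}$, assigned to level $2j$. This proves (3.10).

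Expand (3.8) by means of (3.10), and apply (3.9) to each product at the largest level occurring in it. The result is

$$N(\xi^{(d)})\le\frac{d^d}{d!}\,d\,\Big(\sum_l2^{l/2}\alpha_l\Big)\Big(\sum_l\alpha_l\Big)^{d-1}\le C\sqrt{m\Lambda}\,\big(C\sqrt{m\delta}\big)^{d-1}.$$

Thus there is an absolute $c_0>0$ such that, for $m\delta\le c_0$, (3.6) and (3.7) give

$$\sqrt L\le m^{-1/2}+\sqrt\Lambda+C(\delta\Lambda)^{1/4}+C\sqrt{m\delta\Lambda}.$$

Take for $m$ the largest power of two not exceeding $c_0(\delta\Lambda)^{-1/2}$. This proves (3.1). If no such $m\ge2$ exists, then (3.1) already follows from $L\le1$.

**4. Asymptotic Efficiency of a Joint Measurement.** Put $M=\Lambda/\delta$. In this section we construct an estimator which shows that, when $M$ exceeds a suitable absolute constant,

$$\sqrt L\ge\sqrt\Lambda-C\sqrt\delta\log M .\tag{4.1}$$

We work first on a block of $m$ systems, where $m$ is even and $1/\Lambda\le m\le3/\Lambda$. Thus $1/M\le m\delta\le3/M$.

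For $0<t\le1$ define $A=A(t)$ by

$$(A^*)_{ab}=\frac{tD_{ab}}{(\lambda_a+t\lambda_b)\sqrt{G(t)}}.$$

Then

$$\operatorname{tr}\tau A=0,\quad\operatorname{tr}DA=\sqrt{G(t)},\quad\|A^*\zeta\|^2+t^{-1}\|A\zeta\|^2=1,\quad\|A\|_\infty^2\le t/G(t).\tag{4.2}$$

The three identities are direct computations. The inequality follows by Cauchy–Schwarz from

$$A^*=\sqrt{t/G(t)}\int_0^\infty\tau^{1/2}\exp(-y\tau)\,H\,(t\tau)^{1/2}\exp(-yt\tau)\,dy .$$

A different $t$ is used at each frequency. Let $t_r=(M^8|r|\log^9|r|)^{-1}$, and let $\mathcal R$ be the set of odd $r$ with $M^8\le|r|<m$ and $G(t_r)\ge\delta/\log^4|r|$. Then

$$\sum_{r\in\mathcal R}|c_r|\sqrt{G(t_r)}\ge\sqrt\Lambda-C\sqrt\delta\log M .\tag{4.3}$$

To see this, replace $|c_r|$ by $2/(\pi|r|)$ and extend the sum to all odd $|r|\ge M^8$. The added terms with small $G(t_r)$ total at most $C\sqrt\delta$. By (2.4), those with $|r|>m$ total at most $C\sqrt\delta\log M$. Up to $C\sqrt\delta$, the extended sum is at least

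$$\frac2\pi\int_{8\log M}^\infty g(x+8\log M+9\log x)\,dx\ge\frac2\pi\int_0^\infty g-C\sqrt\delta\log M-C\int_1^\infty\frac{g(x)}x\,dx .$$

The last integral is at most $\sqrt\delta\log M+M^{-1}\int g$, and (4.3) follows from (2.4).

For $r\in\mathcal R$ put $A_r=A(t_r)$ and

$$X_r=m^{-1/2}\sum_{i=1}^me(ri)A_r^{(i)},$$

where $A_r^{(i)}$ acts on the $i$th system. Let $\tilde X_r$ be $X_r$ with its singular values truncated at $1$, and let $R_r=(I-\tilde X_r^*\tilde X_r)^{1/2}$. List $\mathcal R$ as $r_1,r_2,\dots$ in order of nonincreasing $|r|$, and define

$$a_{r_j}=\tilde X_{r_j}R_{r_{j-1}}\cdots R_{r_1},\qquad b_k=m^{-1/2}\sum_{r\in\mathcal R}\frac{\bar c_r}{|c_r|}\,e(-rk)\,a_r,\quad0\le k<m.$$

By Parseval's identity and telescoping, $\sum b_k^*b_k=\sum a_r^*a_r=I-R^*R$, where $R=\cdots R_{r_2}R_{r_1}$ is the full product. Hence $E_k=b_k^*b_k$ defines an estimator on the block.

We need a form of the quantum union bound (cf. Sen, 2012; Gao, 2015). If $R'$ is a product of some of the $R_r$ in any order, then

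$$\|v-R'v\|^2\le\sum\langle v,(I-R_r)v\rangle\le\sum\|X_rv\|^2,\tag{4.4}$$

the sums being over the factors. The first inequality follows by induction from $v-R_rv'=(I-R_r)v+R_r(v-v')$ and $\|(I-R_r)x+R_ry\|^2\le\langle x,(I-R_r)x\rangle+\|y\|^2$. The second holds because $I-R_r\le I-R_r^2\le X_r^*X_r$.

*Replacing $a_r$ by $X_r$.* Let $\chi=\zeta^{\otimes m}$ and $\beta_r=\|A_r^*\zeta\|^2\le1$. For $r,r'\in\mathcal R$,

$$\big\|(X_{r'}X_r^*-\beta_r1_{\{r=r'\}})\chi\big\|^2\le2t_{r'}+\frac{\|A_{r'}\|_\infty^2}m\le\frac C{M^7|r'|\log^5|r'|}.\tag{4.5}$$

To verify this, expand $X_{r'}X_r^*\chi$. The terms at two different positions have factors $A_{r'}\zeta$ and $A_r^*\zeta$, both orthogonal to $\zeta$, and contribute at most $2t_{r'}$. In the terms at a single position, split $A_{r'}A_r^*\zeta$ into a multiple of $\zeta$ and an orthogonal remainder. The multiples of $\zeta$ add up to $\beta_r1_{\{r=r'\}}\chi$. The remainders contribute at most $\|A_{r'}\|^2_\infty/m$.

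Since $(\sqrt x-1)_+\le|x-\beta_r|$, one has $\|(X_r^*-\tilde X_r^*)\chi\|\le\|(X_rX_r^*-\beta_r)\chi\|$. Now apply (4.4) to $v=X_r^*\chi$. Only frequencies with $|r'|\ge|r|$ precede $r$, so (4.5) gives

$$\|a_r^*\chi-X_r^*\chi\|\le CM^{-7/2}/\log^2|r| .\tag{4.6}$$

*The probability of a correct decision.* By (3.2) there is a matrix $0\le\Theta\le I$ such that $\psi_+=(\zeta+u)\Theta$ satisfies $\psi_+\psi_+^*=\rho$. Since $(I-\Theta)^2\le I-\Theta^2$, one has $\|\psi_+-\zeta-u\|\le\|u\|$, and hence $\|\psi_+-\zeta\|\le\sqrt\delta$. Define $\psi_-$ for $\sigma$ in the same way. Multiply $\psi_\pm$ by phases so that $\langle\zeta,\psi_\pm\rangle\geq0$, which only reduces these distances. Then $\langle\zeta,\psi_\pm\rangle\ge1-\delta/2$ and $|1-\langle\psi_-,\psi_+\rangle|\le2\delta$.

Let $\Psi_k=\psi_+^{\otimes k}\otimes\psi_-^{\otimes(m-k)}$ and $\hat\Psi_r=m^{-1}\sum_{k=0}^{m-1}e(-rk)\Psi_k$. The average probability of a correct decision on the block is $\bar p=m^{-1}\sum_k\|b_k\Psi_k\|^2$, and

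$$\sqrt{\bar p}\ge\Big|\frac1m\sum_k\langle\chi,b_k\Psi_k\rangle\Big|=m^{-1/2}\Big|\sum_{r\in\mathcal R}\frac{\bar c_r}{|c_r|}\langle a_r^*\chi,\hat\Psi_r\rangle\Big|.\tag{4.7}$$

Summation by parts gives

$$\hat\Psi_r=\frac{c_r}2\Big[\Psi_0+\Psi_m+\sum_{k=1}^me(-rk)(\Psi_k-\Psi_{k-1})\Big].$$

The increments have squared norms at most $4\delta$ and mutual inner products of modulus at most $4\delta^2$. Hence $\|\hat\Psi_r\|\le C|c_r|$. By (4.6), replacing $a_r$ by $X_r$ changes the right side of (4.7) by at most $Cm^{-1/2}M^{-7/2}\le C\sqrt\delta$.

By (4.2), $\langle\psi_\pm,A_r\psi_\pm\rangle=\pm\sqrt{G(t_r)}$ and $\|A_r\psi_\pm\|^2\le2t_r$. Also $\delta t_r\le M^{-8}G(t_r)$ on $\mathcal R$, and $\delta\le1/M$. Therefore

$$y_\pm=\frac{\langle\zeta,A_r\psi_\pm\rangle}{\langle\zeta,\psi_\pm\rangle}=\pm\sqrt{G(t_r)}\,\big(1+O(1/M)\big).$$

One has

$$\langle\chi,X_r\Psi_k\rangle=\frac{\langle\chi,\Psi_k\rangle}{\sqrt m}\sum_{i=1}^me(ri)\Big[\frac{y_+-y_-}2\,s(k-i)+\frac{y_++y_-}2\Big].$$

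Here $\langle\chi,\Psi_k\rangle=1+O(1/M)$, $\sum_ie(ri)s(k-i)=mc_re(rk)$, and $|\sum_ie(ri)|=m|c_r|$. So, uniformly in $k$,

$$\langle\chi,X_r\Psi_k\rangle=c_re(rk)\sqrt{mG(t_r)}\,\big(1+O(1/M)\big).$$

Substituting this into (4.7) and using (4.3), we obtain

$$\sqrt{\bar p}\ge\sqrt\Lambda-C\sqrt\delta\log M .\tag{4.8}$$

*Combining the blocks.* A block without a change rarely gives an answer. Indeed, let $\Psi=\psi_\pm^{\otimes m}$. Adding the variance and the squared mean gives $\|X_r\Psi\|^2\le2t_r+m|c_r|^2\delta$. By (4.4), the probability of an answer is

$$1-\|R\Psi\|^2\le2\|\Psi-R\Psi\|\le CM^{-4}.$$

Form a cell of $\lceil M^3\rceil$ blocks and measure each of them. If exactly one block gives an answer, report that position. The average probability of a correct decision on the cell is at least $(1-C/M)\bar p$. Now use Lemma 1 with $w=\lceil M/\delta\rceil$ and $\varepsilon=2/M$. The cell has length $h\ge M^2/\delta$, so $L\ge(1-C/M)\bar p$. Together with (4.8) this proves (4.1).

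We have arrived at the main result.

THEOREM 1. *There is an absolute constant $C$ such that, for any two distinct known states on a finite-dimensional space, the limiting minimax probability $L$ of a correct decision and the quantities (2.2) satisfy*

$$C^{-1}\Lambda\le L\le C\Lambda,\qquad\tfrac12(1-\Lambda)\le1-L\le3(1-\Lambda),\qquad\Big|\frac L\Lambda-1\Big|\le C\Big(\frac\delta\Lambda\Big)^{1/4}.$$

PROOF. The inequality $L\le C\Lambda$ follows from (3.1). For large $M$, the third assertion follows from (3.1) and (4.1), and it implies $L\ge\Lambda/2$. For bounded $M$, the third assertion follows from $L\le C\Lambda$, while $L\ge\delta=\Lambda/M$ by Lemma 2. The same lemma gives $(1-\delta)/2\le1-L\le1-\delta$, and the second assertion then follows from (2.3). ∎

For example, any two distinct qubit states with the same spectrum can be written as

$$\rho,\sigma=\frac12\begin{pmatrix}1+c&\pm b\\ \pm b&1-c\end{pmatrix},\qquad b>0,\quad c\geq0,\quad b^2+c^2\le1.$$

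Here $J(\sin^2\theta)=b^2/(1-c^2\cos^22\theta)$, so that

$$\delta=b^2,\qquad\Lambda=\frac4{\pi^2}b^2K(c)^2 .$$

For pure states $b^2=1-c^2$, and $\Lambda$ is exactly (1.2). In general $1-c^2=b^2+4\det\rho$, and Theorem 1 gives

$$L\sim\frac{b^2}{\pi^2}\log^2\frac1{b^2+4\det\rho}\tag{4.9}$$

as the size $b$ of the change and the noise $\det\rho$ tend to zero, at any relative rate.

**5. Local Procedures and Unknown States.** Call a procedure *local* if it consists of finitely many steps, each of which applies a quantum operation with finitely many outcomes to one system and that system's own ancilla. The system and the operation may depend on all earlier outcomes. Systems may thus be visited in any order and repeatedly. Let $L_{\rm loc}$ be the upper limit, as $n\to\infty$, of the minimax probability of a correct decision over such procedures.

THEOREM 2. *For any two distinct known states on a finite-dimensional space, $\delta\le L_{\rm loc}\le C\delta$. Consequently $L/L_{\rm loc}$ equals $\Lambda/\delta$ up to absolute constant factors.*

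PROOF. The lower bound is contained in Lemmas 1 and 2. For the upper bound take $m=2^q$ with $\frac12<m\delta\le1$. It suffices to show that $\sum\Pr_k(\hat\nu=k)\le C$ over any $m$ consecutive values of $k$. Relabel these values $0,\dots,m-1$, and the corresponding systems $1,\dots,m$.

Let $\mathbb E$ refer to the state with $\tau$ on these systems and the known states elsewhere. Each complete record of outcomes corresponds to a product matrix $\bigotimes E_i$. Put $a_i=\operatorname{tr}DE_i/\operatorname{tr}\tau E_i$ and $S_k=a_1+\dots+a_k$. The likelihood ratio of $\rho_k$ to the reference state is $\prod_i(1+s(k-i)a_i)\le\exp(2S_k-S_m)$. Hence

$$\sum_k\Pr{}_k(\hat\nu=k)\le\mathbb E\exp\big(3\max_{k\le m}|S_k|\big).\tag{5.1}$$

The $a_i$ need not be independent. Still, for any bounded $\varphi\ge0$ and any set $\mathcal I$ of these positions,

$$\mathbb E\prod_{i\in \mathcal I}\varphi(a_i)\le\big(\sup\mathbb E\varphi(a)\big)^{|\mathcal I|},\tag{5.2}$$

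the supremum being over measurements of one system. To prove this, let $\Phi_i$ at each stage be the supremum of the conditional mean of the final $\varphi(a_i)$ over all continuations acting on system $i$ alone. The conditional state is always a product. So a step on system $i$ does not increase $\Phi_i$ in the mean and leaves the other $\Phi_{i'}$ unchanged. Thus $\prod_{\mathcal I}\Phi_i$ is a supermartingale. It starts at the right side of (5.2) and ends at a value of at least $\prod_{\mathcal I}\varphi(a_i)$.

We now use chaining with truncation, as in Ossiander (1987). Let $\theta_l=2^{-l/2}$, and let $a^{(l)}$ be $a$ clipped to $[-\theta_l,\theta_l]$. Put

$$Z_l=\max_{\mathcal I}\Big(\Big|\sum_{i\in \mathcal I}a_i^{(l)}\Big|+\sum_{i\in \mathcal I}\big|a_i^{(l)}-a_i^{(l+1)}\big|\Big),$$

the maximum being over the $2^l$ dyadic intervals of length $m2^{-l}$. With $k_l$ as in Section 3, write $a_i=a_i^{(l)}+\sum_{j<l}(a_i^{(j)}-a_i^{(j+1)})$ for $k_{l-1}<i\le k_l$. Summing over $i\le k$ gives $|S_k|\le\sum_{l=0}^qZ_l$ for $k<m$. Also $|S_m|\le Z_0$.

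By (2.5), the variable $z=(\pm a^{(l)}+|a^{(l)}-a^{(l+1)}|)/\theta_l$ satisfies $|z|\le2$, $\mathbb Ez\le C2^l\delta$ and $\mathbb Ez^2\le C2^l\delta$. Therefore $\mathbb E\exp(12z)\le\exp(C2^l\delta)$, and (5.2) gives $\mathbb E\exp(12Z_l/\theta_l)\le C2^l$. Since $\sum\theta_l<4$, Hölder's inequality bounds (5.1) by $\prod_l(C2^l)^{\theta_l/4}\le C$. ∎

By (2.4), the gain $L/L_{\rm loc}$ is at most $C(1+\log(1/\delta))^2$, and by (4.9) nearby pure states attain this order. In particular, no local procedure comes within a bounded factor of the optimum over all pairs of pure states.

As in the classical results of Rukhin (1994) and Hu and Rukhin (1995), the states need not be known when the change is away from the ends of the sample.

THEOREM 3. *Fix a finite dimension and a sequence $d_n\to\infty$ with $d_n\le n/3$. There are estimators not depending on the states such that, for every $\rho\ne\sigma$,*

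$$\liminf_{n\to\infty}\ \min_{d_n\le\nu\le n-d_n}\Pr{}_\nu(\hat\nu=\nu)\ge L .$$

PROOF. Estimate $\rho$ and $\sigma$ by an informationally complete measurement of the first and the last $\lfloor d_n/2\rfloor$ systems. The trace-norm errors are of order $d_n^{-1/2}$ in probability. On the remaining systems use the construction of Lemma 1 with $h=\lceil d_n^{1/3}\rceil$ and $w=\lceil d_n^{1/6}\rceil$, taking the test and the cell estimator to be Bayes rules for the estimated states. For large $n$ the cell containing $\nu$ lies among these systems, so no padding is needed.

The estimated and true states of a cell or a gap differ in trace norm by a quantity tending to zero in probability. Hence $\varepsilon\to0$ and $h^{-1}\sum p_k\to L$ in probability, uniformly in $\nu$, and (2.6) gives the result. ∎

No attempt has been made to optimize the constants in Theorems 1 and 2. Lemma 2 shows that $L=\Lambda$ cannot hold for all pairs. It remains open whether $L\le2\Lambda$ always holds, and whether $L$ has an exact expression containing both (1.1) and (1.2).
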